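\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newenvironment{proof}[1]{\par\noindent\textsf{\underline{Proof}} (of #1)\par\noindent}{\hfill$\blacksquare$\par\medskip}
\newenvironment{announce}[1]{\par\medskip\noindent\textbf{Theorem \ref{#1}} \slshape}{\par\medskip}

\newcommand\R{\mathbb{R}}
\newcommand\tree{\mathbb{T}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\one{\mathbf{1}}
\newcommand\NO[1]{\lVert #1\rVert}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\title{A sharp diffusion threshold for control by Butcher series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrivel writes a null control of a weakly nonlinear differential equation as a sum over planar trees,
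each term being a linear control of least $L^2$ norm. We determine how far this extends to
reaction--diffusion systems on an interval, with a Dirichlet condition at one end and one Neumann control
per component at the other. The construction works at small coupling $\lambda$, for all bounded initial
states and all entire nonlinearities with terms of degree at least $p\ge2$, if and only if the largest
diffusion coefficient is at most $p$ times the smallest. For a quadratic cascade beyond the threshold and
a generic initial state, the distance from the linear least-norm control to the set of nonlinear null
controls has exact order $(\log 1/|\lambda|)^{-1/2}$.
\end{abstract}

\section*{Introduction}
D. Harrivel \cite{H} controls a finite dimensional system $x'=Ax+Bv+\lambda F(x)$, under the Kalman
condition, by a Butcher series $v=\sum_b\lambda^{|b|}v(b)$. Each $v(b)$ comes from the minimization of an
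unweighted quadratic functional. He observes that the tree expansion of solutions is also available for
partial differential equations, and it is natural to ask whether his control is. The heat equation is a
real test, since it is null controllable but not exactly controllable: nothing guarantees that the source
produced by one tree can be compensated at the next. We show that for one-dimensional systems the answer
depends on the diffusion coefficients, and we find the threshold.

Let $T,d_1,\dots,d_n>0$ and $\lambda\in\R$. On $(0,T)\times(0,1)$ consider
\begin{equation}\label{P}\tag{$\mathcal P_\lambda$}
\left\{\begin{array}{l}
\partial_ty_j=d_j\partial_x^2y_j+\lambda F_j(y),\qquad 1\le j\le n,\\
y_j(t,0)=0,\qquad d_j\partial_xy_j(t,1)=v_j(t),\\
y(0)=y^0\in L^\infty((0,1),\R^n).
\end{array}\right.
\end{equation}
Here $F_j(y)=\sum_{|\alpha|\ge2}a_{j,\alpha}(t,x)y^\alpha$. The coefficients are real, bounded and
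measurable, and we assume that $|F|(z):=\sum_{j,\alpha}\NO{a_{j,\alpha}}_\infty z^{|\alpha|}$ is entire.
A \emph{null control} is a function $v\in L^2((0,T),\R^n)$ for which there is a weak solution
$y\in\mathcal C^0([0,T],L^2)\cap L^2((0,T),H^1)$ with $F(y)\in L^2$ and $y(T)=0$. Norms without a
subscript are $L^2$ norms.

We first describe the series. Replace $\lambda F(y)$ by a given source $f$. If $\phi$ is a smooth solution
of the adjoint problem $-\partial_t\phi_j=d_j\partial_x^2\phi_j$, $\phi(t,0)=\partial_x\phi(t,1)=0$, then
\begin{equation}\label{duality}
\langle y(T),\phi(T)\rangle=\int_0^Tv(t)\cdot\phi(t,1)\dd t+\langle y^0,\phi(0)\rangle
+\int_0^T\langle f,\phi\rangle\dd t .
\end{equation}
Hence, by the Riesz representation theorem, the data $(y^0,f)$ have a null control exactly when
\begin{equation}\label{J}
J(\phi):=\frac12\int_0^T|\phi(t,1)|^2\dd t+\langle y^0,\phi(0)\rangle+\int_0^T\langle f,\phi\rangle\dd t
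\end{equation}
is bounded below. In that case the traces $\phi(\cdot,1)$ of any minimizing sequence converge to the null
control of least norm, which we call the \emph{minimal control}.

Let $\tree$ be the set of planar rooted trees in which every internal vertex has two or more children, and
let $|b|$ be the number of internal vertices of $b$. A tree is either the single leaf $\circ$ or is of the
form $B_+(b_1,\dots,b_p)$, with $p\ge2$ trees attached to a new root. Write
$F(y)=\sum_pF^{(p)}(y,\dots,y)$ with $F^{(p)}$ symmetric and $p$-linear. Attach to each tree the data
\[
(y^0,0)\ \text{ if }b=\circ,\qquad
\bigl(0,F^{(p)}(y(b_1),\dots,y(b_p))\bigr)\ \text{ if }b=B_+(b_1,\dots,b_p),
\]
and let $J(b)$, $v(b)$ and $y(b)$ be the corresponding functional \eqref{J}, minimal control and state.
This is the construction of \cite{H}, where $y(b)$ is written $(\Phi\ast u)(b)$.

The condition that matters for a monomial $y^\alpha$ in the $j$-th equation is
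\begin{equation}\label{D}\tag{D}
\frac{\alpha_1}{d_1}+\dots+\frac{\alpha_n}{d_n}\ge\frac1{d_j}.
\end{equation}

\begin{announce}{convergence}
If \eqref{D} holds whenever $a_{j,\alpha}\ne0$, then every $v(b)$ is defined, and for small $|\lambda|$ the
series $\sum_b\lambda^{|b|}v(b)$ converges absolutely to a null control of \eqref{P}.
\end{announce}

No other monomial can be admitted. To measure the failure, put
\[
\delta(\lambda):=\inf\{\NO{v-v(\circ)}\ :\ v\text{ is a null control of \eqref{P}}\},
\qquad \Lambda:=\log\frac1{|\lambda|}.
\]
Under the hypothesis of theorem \ref{convergence} we have $\delta(\lambda)=O(|\lambda|)$.

\begin{announce}{failure}
Suppose that $(j,\alpha)$ violates \eqref{D}. Take $F_j(y)=x^\ell y^\alpha$ with $\ell+|\alpha|$ even, let
the other components of $F$ vanish, and suppose that $y_k^0\ne0$ whenever $\alpha_k\ge1$. Then $J(b)$ is
unbounded below for a tree with one internal vertex, and $\delta(\lambda)$ is bounded below by a negative
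power of $\Lambda$ as $\lambda\to0$.
\end{announce}

So the construction succeeds for all $y^0$ and all $F$ with terms of degree at least $p\ge2$ if and only if
\[
\max_j d_j\le p\,\min_j d_j .
\]
Indeed this inequality implies \eqref{D} for $|\alpha|\ge p$, and if it fails then some monomial $y_k^p$
violates \eqref{D}. In particular the construction always succeeds for a single equation. In the simplest
case of failure we find the exact rate.

\begin{announce}{rate}
Let $n=2$, $F(y)=(0,y_1^2)$ and $y_1^0\ne0$. If $d_1\le2d_2$, then $\delta(\lambda)=O(|\lambda|)$. If
$d_1>2d_2$, then $\delta(\lambda)\asymp\Lambda^{-m-1/2}$ as $\lambda\to0$, for an integer $m\ge0$ which is
zero when $y_1^0$ lies outside a closed hyperplane.
\end{announce}

\begin{remark}\upshape
The systems of theorem \ref{failure} are null controllable for every $\lambda$: bring the components
$y_k$, $k\ne j$, to rest at time $T/2$, and then control $y_j$. What is excluded is every convergent
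expansion in integer or fractional powers of $\lambda$ that starts at $v(\circ)$, however the later terms
are chosen. We do not claim that the series fails for every $F$ containing a monomial that violates
\eqref{D}.
\end{remark}

\begin{remark}\upshape
If $y_2^0=0$ in theorem \ref{rate}, then $v-v(\circ)$ is orthogonal to $v(\circ)$ for every null control
$v$. Thus $\delta(\lambda)^2$ is the increase in the optimal cost $\inf\NO v^2$ caused by the
nonlinearity. It is $O(\lambda^2)$ when $d_1\le 2d_2$, and generically of order $1/\log(1/|\lambda|)$ when
$d_1>2d_2$.
\end{remark}

Local null controllability of semilinear parabolic equations is classical. The usual proofs and
algorithms use weights that are singular at the final time, or a sequence of shrinking time intervals
\cite{FI,LTT,LM,M}, and do not start from the unweighted minimal control. Perturbation results in the
reachable space of the heat equation, or in nearby spaces, are proved in \cite{ELT,ET} for coefficients
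that are holomorphic in $x$. The closest result to ours is due to Dard\'e and Ervedoza
\cite[Lemma 1.4]{DE}, who build on \cite{EZ}. For Dirichlet controls they show that a source $f$ can be
compensated if $f/w\in L^2$, where $w=\exp\bigl(-\frac{1-x^2}{4(T-t)}\bigr)$. We use their weight. Our
additional point is that the \emph{state} driven by the minimal control obeys the same pointwise bound
$O(w)$ as the source, so the estimate can be iterated along trees. We know of no earlier form of
condition \eqref{D} in this problem, or of the lower bounds.

Three tools are borrowed. The study of exponential sums through Blaschke products goes back to Schwartz
\cite{Sch}. Passing to imaginary values of $x$ by a change of contour is an idea from \cite{SW,ET}. The
kernel in lemma \ref{source} is a smoothed Appell transform of the Green function of the heat operator used
in inverse scattering \cite{ABF}.

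Section \ref{minimal} describes the minimal controls of one heat equation and proves theorem
\ref{convergence}. Section \ref{lower} proves theorems \ref{failure} and \ref{rate}.

\numberwithin{equation}{section}
\section{Minimal controls}\label{minimal}
From now on all functions are written in terms of the remaining time $s=T-t$. The letters $c,C$ denote
positive constants which may change from line to line. We begin with the scalar problem
\begin{equation}\label{L}
-\partial_sy-\partial_x^2y=f,\qquad y(s,0)=0,\qquad\partial_xy(s,1)=v(s),\qquad y|_{s=T}=y^0,
\end{equation}
where the target is $y|_{s=0}=0$. Controls are extended by zero to $\R$. We write
$\hat q(\mu)=\int e^{-\mu s}q(s)\dd s$ and $L^2_+=L^2(0,\infty)\subset L^2(\R)$.

The eigenvalues are $\mu_k=(k-\frac12)^2\pi^2$, $k\ge1$. Let $E$ be the closed span of the functions
$e^{-\mu_ks}$ in $L^2_+$. By \eqref{duality}, two controls lead to the same final state exactly when their
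difference is orthogonal to $E$. We use the classical inequality \cite{FR,Se}
\[
\sum_k|c_k|^2e^{-2\mu_k\theta}\le Ce^{C/\theta}\int_0^\theta\Bigl|\sum_kc_ke^{-\mu_ks}\Bigr|^2\dd s ,
\]
valid for all finite sums and all $\theta>0$. It has the following consequences.
\begin{itemize}
\item[(a)] When $f=0$, a state $y^0\in L^2$ can be driven to zero in time $\theta$ by a control which is
linear in $y^0$ and has norm at most $Ce^{C/\theta}\NO{y^0}$.
\item[(b)] Every $\psi\in E$ is real analytic on $(0,\infty)$, and
$\NO\psi_{H^1(\theta,\infty)}\le C_\theta\NO\psi_{L^2(0,\theta)}$. Hence a null control $v$ is minimal if
and only if it is the restriction to $(0,T)$ of some $\tilde v\in E$.
\item[(c)] When $f=0$, there is a null control $\Gamma y^0$, linear in $y^0$, such that
$\NO{\Gamma y^0}_{H^1(\R)}\le C\NO{y^0}$ and such that the control and its state vanish for $s\le T/2$.
\end{itemize}
To see (c), let $\mathcal L$ be the operator of (a) for $\theta=T/4$, in forward time. Let $S$ be the heat
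semigroup and let $\rho\in\mathcal C_c^\infty(0,T/4)$ have integral one. Then
$\int\rho(\tau)(\mathcal LS(\tau)y^0)(t-\tau)\dd\tau$ is an average of null controls. Its derivative in $t$
is obtained by differentiating $\rho(\tau)S(\tau)y^0$ in $\tau$, which gives the bound.

The Blaschke product of the eigenvalues in the right half-plane is
\[
\Theta(\mu)=\prod_k\frac{\mu_k-\mu}{\mu_k+\mu}=\frac{\cos\sqrt\mu}{\cosh\sqrt\mu}.
\]
Let $U$ be the Fourier multiplier $\Theta(i\xi)$. It is unitary on every $H^\sigma(\R)$ and preserves real
functions. It is causal: if $h$ vanishes on $(-\infty,\theta)$, so does $Uh$. By the Paley--Wiener theorem
and factorization in the Hardy space,
\begin{equation}\label{model}
L^2_+\ominus E=UL^2_+ .
\end{equation}
The orthogonal projection of $L^2_+$ onto $E$ is therefore $\Pi q=q-U\one_{(0,\infty)}U^*q$.

Put $g(s,z)=(4\pi s)^{-1/2}e^{-z^2/4s}$, $w(s,x)=e^{(x^2-1)/4s}$ and $Q=\{z:|\Re z|+|\Im z|\le1\}$. For
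$z\in Q$ and $0\le u\le1$ define
\[
K(s,z)=\frac2i\sum_{k\ge0}(-1)^k\bigl[g(s,2k+1-iz)-g(s,2k+1+iz)\bigr],\qquad N(s,u)=-iK(s,iu).
\]
For $|\arg\zeta|\le\pi/4$ the Laplace transform of $g(\cdot,\zeta)$ is $e^{-\zeta\sqrt\mu}/(2\sqrt\mu)$. So
\begin{equation}\label{transforms}
\hat K(\mu,z)=\frac{\sin(z\sqrt\mu)}{\sqrt\mu\cosh\sqrt\mu},\qquad
\hat N(\mu,u)=\frac{\sinh(u\sqrt\mu)}{\sqrt\mu\cosh\sqrt\mu}.
\end{equation}
The real part of $(2k+1\pm iz)^2$ is at least $4k^2$ on $Q$, and at least $4k^2+1-z^2$ for real $z$. Hence,
for $0<s\le T$,
\begin{equation}\label{K}
|K(s,z)|\le Cs^{-1/2}\quad(z\in Q),\qquad |K(s,x)|\le Cs^{-1/2}w(s,x)\quad(0\le x\le1).
\end{equation}
Also $N(s,u)=2\sum_k(-1)^kg(s,2k+1-u)(1-e^{-(2k+1)u/s})$. The modulus of the term of index $k$ is at most
$(2k+1)e^{-k^2/s}$ times the term of index $0$. So for small $s$, uniformly in $u\in[0,1]$,
\begin{equation}\label{N}
c\,u\,e^{-(1-u)^2/4s}\le N(s,u)\le C\,u\,s^{-3/2}e^{-(1-u)^2/4s}.
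\end{equation}
By \eqref{transforms}, the solution of \eqref{L} with $f=0$ is $S(t)y^0+N\ast v$ in forward time, where
$\ast$ is convolution in time. The maximum principle, \eqref{K} and Young's inequality give
\begin{equation}\label{Lp}
\NO y_{L^p((0,T),L^\infty)}\le C_p(\NO{y^0}_\infty+\NO v)\quad(p<\infty),\qquad
\NO y_\infty\le C(\NO{y^0}_\infty+\NO v_\infty).
\end{equation}

\begin{lemma}\label{loop}
Let $q$ be a null control for the data $(0,0)$ and let $y$ be its state. Then $h=U^*q$ belongs to $L^2_+$,
and $y(\cdot,x)=K(\cdot,x)\ast h$.
\end{lemma}
\begin{proof}{lemma \ref{loop}}
Since $q\perp E$, the first claim follows from \eqref{model}. The state vanishes at $s=0$ and $s=T$, and we
extend it by zero. Then $\partial_x^2\hat y=-\mu\hat y$, $\hat y(\mu,0)=0$ and
$\partial_x\hat y(\mu,1)=\Theta\hat h$. For $\mu>0$ outside the spectrum this gives
$\hat y=\Theta\hat h\sin(x\sqrt\mu)/(\sqrt\mu\cos\sqrt\mu)=\hat K\hat h$.
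\end{proof}

\begin{lemma}\label{profile}
Let $f=0$ and let $v^\circ$ be the minimal control of $y^0$. There is a real analytic function $r$ on
$(-\infty,T/2)$ with the following properties.
\begin{enumerate}
\item For every null control $v$, with state $y$, there is $h\in L^2_+$ such that $v=Uh$ and $y=K\ast h$
for $0<s<T/2$, and
\[
\NO h\le\NO v+C\NO{y^0},\qquad \NO{h-r}_{L^2(0,T/2)}\le\NO{v-v^\circ}.
\]
\item If $y^0\ne0$, then $r$ has a finite order of vanishing $m\ge0$ at $0$.
\item The map $y^0\mapsto r(0)$ is a nonzero continuous linear form on $L^\infty(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}{lemma \ref{profile}}
Let $\tilde v\in E$ extend $v^\circ$. The function $q=\Gamma y^0+\one_{(T,\infty)}\tilde v$ is supported in
$[T/2,\infty)$. We set $r=-U^*q$ on $(-\infty,T/2)$.

Given $v$, take $h=U^*(v-\Gamma y^0)$. Lemma \ref{loop} and (c) give the two identities and the bound on
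$\NO h$. For $v=v^\circ$ this function is $h^\circ=U^*\tilde v-U^*q$. By \eqref{model}, $U^*\tilde v$
vanishes on $(0,\infty)$, while $h^\circ$ vanishes on $(-\infty,0)$. Thus
\begin{equation}\label{r}
r=h^\circ\ \text{ on }(0,T/2),\qquad r=-U^*\tilde v\ \text{ on }(-\infty,0).
\end{equation}
Since $\NO{h-h^\circ}=\NO{v-v^\circ}$, the first property follows.

Put $\check q(s)=q(T/2-s)$. Time reversal exchanges $U$ and $U^*$, so $r(T/2-s)=-(U\check q)(s)$ for $s>0$.
Now $\check q\perp L^2_+$, hence $U\check q\perp UL^2_+$, and the restriction of $U\check q$ to $(0,\infty)$
lies in $E$. By (b), $r$ is analytic and $r(0)$ is a continuous linear function of $y^0$. If $r\equiv0$,
then $v^\circ=0$ on $(0,T/2)$ by causality, and $v^\circ\equiv0$ by analyticity. Then $S(T)y^0=0$, so
$y^0=0$.

It remains to find $y^0$ with $r(0)\neq0$. Take $\tilde v=U(e^{\mu_1s}\one_{s<0})$. Its transform
$\Theta(\mu)/(\mu_1-\mu)$ is in the Hardy space, and $\tilde v\perp UL_+^2$, so $\tilde v\in E$. The
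transform vanishes at $\mu_k$ for $k\ge2$, so for these $k$
\[
\int_0^Te^{-\mu_ks}\tilde v\dd s=-\int_T^\infty e^{-\mu_ks}\tilde v\dd s=O(e^{-\mu_kT}/\mu_k).
\]
By \eqref{duality} and (b), $\one_{(0,T)}\tilde v$ is the minimal control of a state whose Fourier
coefficients are $O(k^{-2})$. This state is bounded, and \eqref{r} gives $r(0)=-1$.
\end{proof}

We now allow a source.

\begin{lemma}\label{source}
Suppose that $|f|\le w$ on $(0,T)\times(0,1)$. There is a solution $Y$ of
$-\partial_sY-\partial_x^2Y=f$, $Y(s,0)=0$, such that $|Y|\le Cs^{3/4}w$ and
$\NO{\one_{(0,T)}\partial_xY(\cdot,1)}_{H^{1/10}(\R)}\le C$, where $C$ depends only on $T$.
\end{lemma}
\begin{proof}{lemma \ref{source}}
Extend $f$ to an odd function of $x\in(-1,1)$, and then by zero outside $(0,T)\times(-1,1)$. Let
$\chi(s',u)$ equal $1$ for $u^2\le1$ and $0$ for $u^2\ge1+s'$, and be affine in $u^2$ in between. For $s>0$
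and $x\in\R$ put
\[
Y(s,x)=\int_0^T\!\!\int_{-1}^1\!\int_\R\bigl[\one_{s<s'}-\chi(s',u)\bigr]\,
g(s,u+ix)\,g(s',iu-x')\,f(s',x')\dd u\dd x'\dd s'.
\]
With $\Delta=(s'-s)/(4ss')$ we have
\begin{equation}\label{modulus}
|g(s,u+ix)\,g(s',iu-x')|\,w(s',x')=\frac{w(s,x)}{4\pi\sqrt{ss'}}\,e^{-(u^2-1)\Delta}.
\end{equation}

\textbf{The equation.} For $s<s'$, a Gaussian integration gives
\[
\int_\R g(s,u+ix)\,g(s',iu-x')\dd u=g(s'-s,x-x').
\]
So the term containing $\one_{s<s'}$ is the Duhamel solution on the line. On the support of $\chi$ we have
$|g(s',iu-x')f(s',x')|\le C/\sqrt{s'}$. So the term containing $\chi$ is the integral of $g(s,u+ix)$ against
a bounded, compactly supported function of $u$, and it solves the homogeneous equation. The changes of
variable $u\mapsto-u$ and $(u,x')\mapsto(-u,-x')$ show that $Y$ is real and odd in $x$.

\textbf{The pointwise bound.} Let $Z=\int_\R|\one_{s<s'}-\chi|\,e^{-(u^2-1)\Delta}\dd u$. If $s'<s$, then
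$|\Delta|\le1/(4s')$, and $u^2-1\le s'-(\sqrt{1+s'}-|u|)$ on the support of $\chi$. Hence
$Z\le C\min(1,|\Delta|^{-1})\le C|\Delta|^{-3/4}$. If $s'>s$, then
\[
Z=\int_0^\infty\min(1,\rho/s')\,e^{-\rho\Delta}\frac{\dd\rho}{\sqrt{1+\rho}}
\le C\min\bigl(\Delta^{-3/4},\Delta^{-2}/s'\bigr).
\]
Moreover $\Delta\ge1/(8s)$ when $s'\ge2s$. By \eqref{modulus}, for $0<s\le2T$ and all $x\in\R$,
\[
\frac{|Y(s,x)|}{w(s,x)}\le C\int_0^{2s}\frac{(ss')^{1/4}}{|s-s'|^{3/4}}\dd s'
+C\int_{2s}^\infty\Bigl(\frac s{s'}\Bigr)^{3/2}\dd s'\le Cs^{3/4}.
\]

\textbf{The trace.} Let $q=\partial_xY(\cdot,1)$ and $0<s\le T$. On the parabolic cylinder of radius $cs$
centred at $(s,1)$, with $c$ small, the weight $w$ is bounded. So $|Y|\le Cs^{3/4}$ and $|f|\le1$ there. The
rescaled interior H\"older estimate for the gradient of a solution of the heat equation with bounded source
gives
\[
|q(s)|\le Cs^{-1/4},\qquad
|q(s+\theta)-q(s)|\le Cs^{-1/4}\min\bigl(1,(\theta/s^2)^{1/4}\bigr)\quad(0<\theta\le T-s).
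\]
Splitting the integral at $s=\sqrt\theta$, we find that the $L^2(\R)$ modulus of continuity of
$\one_{(0,T)}q$ is at most $C\theta^{1/8}$. Since $1/10<1/8$, the $H^{1/10}$ bound follows.
\end{proof}

\begin{proposition}\label{linear}
If $y^0$ and $f/w$ are bounded, then \eqref{L} has a null control. The minimal control $v$ and its state $y$
satisfy
\[
\NO v+\NO{y/w}_\infty\le C\bigl(\NO{y^0}_\infty+\NO{f/w}_\infty\bigr),
\]
where $C$ depends only on $T$.
\end{proposition}
\begin{proof}{proposition \ref{linear}}
We may assume $\NO{y^0}_\infty+\NO{f/w}_\infty=1$. With $Y$ as in lemma \ref{source}, the function
\[
q=\one_{(0,T)}\partial_xY(\cdot,1)+\Gamma(y^0-Y(T))
\]
is a null control, and $\NO q_{H^{1/10}}\le C$. Its state is bounded by $Cw$: by (c) and \eqref{Lp}, it
differs from $Y$ by a bounded function supported in $s\ge T/2$, where $w\ge c$.

Thus $\NO v\le\NO q\le C$. Let $\tilde v\in E$ extend $v$ and put $q_1=\one_{(T,\infty)}\tilde v$. Since
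$v-q\perp E$, we have $\tilde v=\Pi(v+q_1)=\Pi(q+q_1)$, that is
\[
v=\Pi(q+q_1)-q_1 .
\]
Multiplication by the indicator of a half-line is bounded on $H^{1/10}(\R)$. So $\Pi$ is bounded for the
$H^{1/10}$ norm, and $\NO{q_1}_{H^{1/10}}\le C$ by (b). It follows that $h=U^*(v-q)$ is bounded in
$H^{1/10}(\R)\subset L^{5/2}(\R)$. By lemma \ref{loop}, the states of $v$ and $q$ differ by $K\ast h$.
Finally, $w$ is nondecreasing in $s$ for $0\le x\le1$, and $s^{-1/2}\in L^{5/3}(0,T)$. So \eqref{K} and
H\"older's inequality give $|K\ast h|\le Cw$.
\end{proof}

\begin{remark}\label{scaling}\upshape
For a diffusion coefficient $d$, rescale time by $d$. Proposition \ref{linear} then holds with the weight
$w(ds,x)$, and lemma \ref{profile} holds with the kernel $K(ds,x)$ and the multiplier $\Theta(\mu/d)$.
\end{remark}

\subsection{Application: convergence of the series}

\begin{theorem}\label{convergence}
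Suppose that \eqref{D} holds whenever $a_{j,\alpha}\neq0$. Then $v(b)$ is defined for every $b\in\tree$.
There is a constant $C_0$, depending only on $T,d_1,\dots,d_n$, such that if
\begin{equation}\label{small}
|\lambda|\,|F|\bigl(2C_0\NO{y^0}_\infty\bigr)\le\NO{y^0}_\infty,
\end{equation}
then $\sum_b|\lambda|^{|b|}\NO{v(b)}\le2C_0\NO{y^0}_\infty$, and $v=\sum_b\lambda^{|b|}v(b)$ is a null
control of \eqref{P} with a bounded state.
\end{theorem}
\begin{proof}{theorem \ref{convergence}}
Put $w_j(s,x)=w(d_js,x)$ and $\NO y_w=\max_j\NO{y_j/w_j}_\infty$. Condition \eqref{D} says exactly that
$\prod_kw_k^{\alpha_k}\le w_j$ on $(0,T)\times(0,1)$. So the norm of $F^{(p)}$ for $\NO\cdot_w$ is at most
the coefficient $c_p$ of $z^p$ in $|F|$. Apply proposition \ref{linear} to each component. By induction,
every $v(b)$ is defined, and $\mathcal N(b)=\NO{v(b)}+\NO{y(b)}_w$ satisfies
\[
\mathcal N(\circ)\le C_0\NO{y^0}_\infty,\qquad
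\mathcal N(B_+(b_1,\dots,b_p))\le C_0c_p\,\mathcal N(b_1)\cdots\mathcal N(b_p).
\]
Let $\Sigma_k$ be the sum of $|\lambda|^{|b|}\mathcal N(b)$ over the trees of height at most $k$. Then
\[
\Sigma_{k+1}\le C_0\NO{y^0}_\infty+C_0|\lambda|\,|F|(\Sigma_k),
\]
and \eqref{small} gives $\Sigma_k\le2C_0\NO{y^0}_\infty$ for every $k$. Hence the series for $v$ and for
$y=\sum_b\lambda^{|b|}y(b)$ converge absolutely. By multilinearity, the sources attached to the trees,
multiplied by $\lambda^{|b|}$, sum absolutely to $\lambda F(y)$. So $y$ solves \eqref{P} with control $v$,
and it vanishes at $s=0$ because each $y(b)$ does.
\end{proof}

\section{Application to lower bounds}\label{lower}
In this section $F$ has one nonzero component,
\begin{equation}\label{bad}
F_j(y)=x^\ell y^\alpha,\qquad p:=|\alpha|\ge2,\qquad A:=\sum_k\frac{\alpha_k}{d_k}<\frac1{d_j},
\end{equation}
where $\ell\ge0$ is an integer such that $\ell+p$ is even. The inequality forces $\alpha_j=0$. So the
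components $y_k$, $k\ne j$, solve heat equations without source, and they determine the source of $y_j$.
Constants may now depend on $y^0$, $F$, $T$ and the $d_k$, but not on $\lambda$ or on the control.

\begin{theorem}\label{failure}
Assume \eqref{bad}, and suppose that $y^0_k\ne0$ whenever $\alpha_k\ge1$. There are $c,M>0$ such that
$\delta(\lambda)\ge c\Lambda^{-M}$ for all small $\lambda\ne0$. Moreover $\inf J(b)=-\infty$ for the tree
$b=B_+(\circ,\dots,\circ)$ with $p$ leaves.
\end{theorem}

\begin{theorem}\label{rate}
Let $n=2$, $F(y)=(0,y_1^2)$ and $y^0_1\ne0$. If $d_1\le2d_2$, then $\delta(\lambda)=O(|\lambda|)$. If
$d_1>2d_2$, then for all small $\lambda\ne0$
\[
c\,\Lambda^{-m-1/2}\le\delta(\lambda)\le C\,\Lambda^{-m-1/2},
\]
where $m$ is the integer attached to $y_1^0$ by lemma \ref{profile}. We have $m=0$ for $y_1^0$ outside a
closed hyperplane of $L^\infty(0,1)$.
\end{theorem}

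Both lower bounds come from the values of the state at imaginary $x$, where the kernel $K$ no longer
oscillates. Given a null control $v$ and $k\ne j$, let $h_k$ and $r_k$ be the functions of lemma
\ref{profile} for the $k$-th component. Put
\[
\eta_k(s,u)=\int_0^sN(d_k(s-s'),u)\,h_k(s')\dd s',\qquad \eta^\alpha=\prod_{k\ne j}\eta_k^{\alpha_k}.
\]

\begin{lemma}\label{rotation}
Assume \eqref{bad} and fix $\beta\in(0,1)$. Let $0<|\lambda|\le1$, and let $v$ be a null control of
\eqref{P} with $\NO{v-v(\circ)}\le1$. Then for $0<\tau\le1$ the integral
\[
I(\tau)=\int_0^{T/2}\!\!\int_0^\beta u^\ell\,\eta^\alpha(s,u)\,
\exp\Bigl(\frac{(\beta-u)^2}{4d_j(s+\tau)}\Bigr)\frac{\dd u\dd s}{\sqrt{s+\tau}}
\]
satisfies $|I(\tau)|\le C/|\lambda|$, with $C$ independent of $\tau$.
\end{lemma}
\begin{proof}{lemma \ref{rotation}}
Let $f=x^\ell y^\alpha$. By \eqref{Lp}, $\int_0^T\NO{f(s)}_\infty\dd s\le C$. For almost every $s<T/2$,
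lemma \ref{profile} and \eqref{K} extend $f(s,\cdot)$ to a continuous function on $Q$ which is holomorphic
inside. Young's inequality gives
\begin{equation}\label{supQ}
\int_0^{T/2}\sup_Q|f(s,\cdot)|\dd s\le C.
\end{equation}
Since $y_k(s,iu)=i\eta_k(s,u)$, the value $f(s,iu)=(-1)^{(\ell+p)/2}u^\ell\eta^\alpha(s,u)$ is real.

Put $G(s,z)=g(d_j(s+\tau),z-i\beta)$ and
\[
\phi(s,x)=\sum_{\nu\in\mathbb Z}(-1)^\nu\Im G(s,x-2\nu).
\]
This function is odd in $x$ and satisfies $\phi(s,2-x)=\phi(s,x)$. So it is a smooth adjoint solution for
the $j$-th component. Because $\beta<1$, the following are bounded uniformly in $\tau$: the sum of the terms
with $\nu\ne0$ for $0\le x\le1$, the trace $\phi(s,1)$, and $\phi$ itself for $T/2\le s\le T$. Identity
\eqref{duality} with the source $\lambda f$ therefore gives
\[
\Bigl|\int_0^{T/2}\Im\int_0^1f(s,x)\,G(s,x)\dd x\dd s\Bigr|\le C/|\lambda|.
\]
By Cauchy's theorem we may replace $[0,1]$ by the segments $[0,i\beta]$ and $[i\beta,1]$. The first segment
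contributes $\pm(4\pi d_j)^{-1/2}I(\tau)$. On the second, $z-i\beta=\theta(1-i\beta)$ with $0\le\theta\le1$,
so $\Re(z-i\beta)^2=(1-\beta^2)\theta^2$. Thus the integral of $|G|$ along it is bounded uniformly in $s$
and $\tau$, and its contribution is bounded by \eqref{supQ}.
\end{proof}

\begin{proof}{theorem \ref{failure}}
Since $A<1/d_j$, we can fix $0<u_0<\beta<1$ and $L\ge1$ such that
\[
\gamma:=\frac{(\beta-u_0)^2}{d_j(1+1/L)}-A>0.
\]
We only consider indices $k$ with $\alpha_k\ge1$. Let $m$ be the largest order of vanishing of the $r_k$ at
$0$, let $\sigma_k$ be the sign of $r_k$ just to the right of $0$, and put $M=2m+3$. Suppose that $v$ is a
null control with $\NO{v-v(\circ)}\le\varepsilon$, where $0<\varepsilon\le1$.

Put $W_k=u\,e^{-(1-u)^2/(4d_ks)}$. There is a constant $s_0\le\min(1/2,T/4)$ such that, for $s\le s_0$ and
$0\le u\le\beta$,
\begin{equation}\label{eta}
|\eta_k|\le Cs^{-1}W_k,\qquad \sigma_k\eta_k\ge\bigl(cs^{2m+2}-C\varepsilon s^{-1}\bigr)W_k .
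\end{equation}
Indeed, for $u\le\beta$ the upper bound in \eqref{N} is increasing in $s$ near $0$, so
$\NO{N(d_k\,\cdot,u)}_{L^2(0,s)}\le Cs^{-1}W_k$. By the Cauchy--Schwarz inequality this gives the first
estimate and bounds the contribution of $h_k-r_k$. The contribution of $\sigma_kr_k$ has a nonnegative
integrand. Keep only $0<s'<s^2$, where $1/(s-s')\le1/s+2$, and use the lower bound in \eqref{N}. This gives
the term $cs^{2m+2}W_k$.

Let $s_1=C_1\varepsilon^{1/M}$, with $C_1$ so large that the bracket in \eqref{eta} is at least
$\frac c2s^{2m+2}$ for $s\ge s_1$. Take $\tau=2s_1/(Ad_j)$, so that $\tau\ge s_1$. If $\varepsilon$ is below
a constant $\varepsilon_0$, then $2L\tau\le s_0$. Let $\sigma=\prod_k\sigma_k^{\alpha_k}$, and split
$\sigma I(\tau)$ into three parts.
\begin{itemize}
\item For $s\le s_1$, the exponent in $I(\tau)$ is at most $A(1-u)^2/(8s)$. By \eqref{eta}, the integrand
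has modulus at most $Cs^{-p-1/2}e^{-A(1-\beta)^2/(8s)}\le C$.
\item The part $s\ge s_0$ is bounded, by \eqref{supQ}.
\item For $s_1\le s\le s_0$ the integrand is nonnegative. When $L\tau\le s\le2L\tau$ and $u\le u_0$, it is
at least $c\,u^{\ell+p}s^{(2m+2)p}e^{\gamma/(4s)}$.
\end{itemize}
Thus $\sigma I(\tau)\ge ce^{c/\tau}-C$. By lemma \ref{rotation},
$\exp(c\varepsilon^{-1/M})\le C/|\lambda|$ whenever $\delta(\lambda)<\varepsilon\le\varepsilon_0$. This
proves the lower bound.

Suppose now that $J(b)$ were bounded below for $b=B_+(\circ,\dots,\circ)$. Then $v(b)$ would exist, and only
its $j$-th component could be nonzero. Since $\alpha_j=0$, the function $v(\circ)+\lambda v(b)$ would be a
null control of \eqref{P} for every $\lambda$. This gives $\delta(\lambda)=O(|\lambda|)$, a contradiction.
\end{proof}

\begin{proof}{theorem \ref{rate}}
The case $d_1\le2d_2$ follows from theorem \ref{convergence}, and the last assertion from lemma
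\ref{profile}. In the remaining case we rescale time so that $d_1=1$ and $d_2<1/2$. We write $h,r,\eta$ for
$h_1,r_1,\eta_1$.

\textbf{The lower bound.} Fix $0<u_0<\beta<1$ such that $\kappa:=(\beta-u_0)/\sqrt{2d_2}>1$. Let $v$ be a
null control and $\varepsilon=\NO{v-v(\circ)}$. We may assume $\varepsilon\le\Lambda^{-m-1/2}$. The
integrand in lemma \ref{rotation} is now nonnegative, so we can let $\tau\to0$ by Fatou's lemma. Hence there
is $u\in[u_0/2,u_0]$ such that
\[
\int_0^{T/2}\eta(s,u)^2e^{\kappa^2/(2s)}\dd s\le Ce^\Lambda .
\]
Also $\NO{\eta(\cdot,u)}_{L^2_+}\le C$, because $\hat N$ is bounded in the right half-plane. Using
$\mu s+\kappa^2/(4s)\ge\kappa\sqrt\mu$, we get for real $\mu\ge1$
\[
|\hat\eta(\mu,u)|\le Ce^{\Lambda/2-\kappa\sqrt\mu}+Ce^{-\mu T/2}\le Ce^{\Lambda/2-\kappa\sqrt\mu}.
\]
Now $\hat\eta=\hat N\hat h$, and $\hat N(\mu,u)\ge ue^{-\sqrt\mu}$ by \eqref{transforms}. Put
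$R=4\Lambda^2/(\kappa-1)^2$. For large $\Lambda$ it follows that
\begin{equation}\label{slit}
|\hat h(\mu)|\le Ce^{-3\Lambda/2}\le\Lambda^{-m-1}e^{-\Lambda}\qquad(\mu\ge R).
\end{equation}

On the other hand, lemma \ref{profile} gives, for $\Re\mu\ge1$,
\[
\Bigl|\hat h(\mu)-\int_0^{T/4}e^{-\mu s}r(s)\dd s\Bigr|\le\varepsilon(\Re\mu)^{-1/2}+Ce^{-T\Re\mu/4}.
\]
Since $r$ vanishes at $0$ to order exactly $m$, we obtain for large $\Lambda$
\begin{equation}\label{two}
|\hat h(\mu)|\le C\Lambda^{-m-1}\quad(\Re\mu\ge\Lambda),\qquad
|\hat h(\mu)|\ge c_1\mu^{-m-1}-\varepsilon\mu^{-1/2}\quad(\mu\ge\Lambda).
\end{equation}
Consider $\zeta\mapsto\hat h(\Lambda+R\sin\zeta)$ on the strip $0\le\Re\zeta\le\pi/2$. The first bound of
\eqref{two} applies on the whole strip, since $\Re\sin\zeta\ge0$. The bound \eqref{slit} applies on the
line $\Re\zeta=\pi/2$, where $\sin\zeta\in[1,\infty)$. By the three lines theorem,
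\[
|\hat h(\Lambda+R\sin\zeta)|\le C\Lambda^{-m-1}e^{-2\Lambda\zeta/\pi}\qquad(0\le\zeta\le\pi/2).
\]
For a fixed $L\ge2$ and large $\Lambda$, choose $\zeta$ with $R\sin\zeta=(L-1)\Lambda$. Then
$\Lambda\zeta\ge(L-1)(\kappa-1)^2/4$, so
\[
|\hat h(L\Lambda)|\le Ce^{-cL}\Lambda^{-m-1},
\]
with $c$ and $C$ independent of $L$. Fix $L$ such that $Ce^{-cL}\le\frac12c_1L^{-m-1}$. The second bound of
\eqref{two} then gives $\varepsilon\ge\frac12c_1(L\Lambda)^{-m-1/2}$.

\textbf{The upper bound.} We bring $y_1$ to rest slightly early. Let $0<\theta<T/4$ and
$q_0=U(r\one_{(0,\theta)})$. Then $q_0\perp E$ and $\NO{q_0}\le C\theta^{m+1/2}$. By lemma \ref{profile} and
causality, $q_0=v_1(\circ)$ on $(0,\theta)$. Applying (b) to $\psi(\cdot+T/2)$, we get
\[
\Bigl|\int_T^\infty q_0\psi\dd s\Bigr|\le C\NO{q_0}\,\NO\psi_{L^2(T/2,T)}\qquad(\psi\in E).
\]
So there is $q_1\in L^2(T/2,T)$ with $\NO{q_1}\le C\NO{q_0}$ such that $q=\one_{(0,T)}q_0+q_1$ is orthogonal
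to $E$. Then $v_1=v_1(\circ)-q$ is a null control for the first equation, and it vanishes on $(0,\theta)$.
Since $S(\theta)$ is injective, its state $y_1$ vanishes for $s\le\theta$.

Write $y_2=y_2(\circ)+z$, where $z$ starts from zero and has the source $\lambda y_1^2$. Leave $z$
uncontrolled for $s>\theta$. By \eqref{Lp}, $\NO{z(\theta)}\le C|\lambda|$. The source vanishes in the
remaining time, so by (a) we can drive $z$ to zero with a control of norm at most $C|\lambda|e^{C/\theta}$.
Therefore
\[
\delta(\lambda)\le C\theta^{m+1/2}+C|\lambda|e^{C/\theta}.
\]
Taking $\theta=2C/\Lambda$ makes the second term $C|\lambda|^{1/2}$, and the upper bound follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{H} D. Harrivel. Butcher series and control theory. arXiv:math/0603133, 2006.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov. \emph{Controllability of evolution equations}. Lecture
Notes Series 34, Seoul National University, 1996.
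\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak. Single input controllability of a simplified
fluid-structure interaction model. \emph{ESAIM Control Optim. Calc. Var.} 19, 2013.
\bibitem{LM} J. Lemoine and A. M\"unch. Constructive exact control of semilinear 1D heat equations.
arXiv:2103.09640, 2021.
\bibitem{M} F. Marbach. Time-iteration methods for controllability. arXiv:2602.19272, 2026.
\bibitem{ELT} S. Ervedoza, K. Le Balc'h and M. Tucsnak. Reachability results for perturbed heat equations.
\emph{J. Funct. Anal.} 283, 2022.
\bibitem{ET} S. Ervedoza and A. Tendani-Soler. On the reachable space for parabolic equations.
arXiv:2507.15407, 2025.
\bibitem{DE} J. Dard\'e and S. Ervedoza. On the reachable set for the one-dimensional heat equation.
\emph{SIAM J. Control Optim.} 56, 2018. arXiv:1609.02692.
\bibitem{EZ} S. Ervedoza and E. Zuazua. Sharp observability estimates for heat equations.
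\emph{Arch. Ration. Mech. Anal.} 202, 2011.
\bibitem{Sch} L. Schwartz. \emph{\'Etude des sommes d'exponentielles r\'eelles}. Hermann, 1943.
\bibitem{SW} A. Strohmaier and A. Waters. Analytic properties of heat equation solutions and reachable
sets. \emph{Math. Z.} 302, 2022.
\bibitem{ABF} M. J. Ablowitz, D. Bar Yaacov and A. S. Fokas. On the inverse scattering transform for the
Kadomtsev--Petviashvili equation. \emph{Stud. Appl. Math.} 69, 1983.
\bibitem{FR} H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic
equations in one space dimension. \emph{Arch. Ration. Mech. Anal.} 43, 1971.
\bibitem{Se} T. I. Seidman. Two results on exact boundary control of parabolic equations.
\emph{Appl. Math. Optim.} 11, 1984.
\end{thebibliography}

\end{document}
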